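\documentclass[preprint,authoryear,times,12pt]{elsarticle}

\usepackage{amsfonts, amsmath, amssymb, bm}

\newtheorem{assump}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\mv}{\bm}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\dto}{\rightsquigarrow}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\simplexp}{\Delta_{p-1}}
\newcommand{\cont}{\mathcal{C}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\ind}{\bm{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Pr}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\norm}[1]{\|{#1}\|_\infty}
\newcommand{\oP}{o_{\mathrm{P}}}
\newcommand{\ecop}{\mathbb{C}}
\newcommand{\ecopn}{\mathbb{C}_n}
\newcommand{\APn}{\hat{A}_{n}^{\mathrm{P}}}
\newcommand{\ACFGn}{\hat{A}_{n}^{\mathrm{CFG}}}
\newcommand{\aAP}{\mathbb{A}^{\mathrm{P}}}
\newcommand{\aACFG}{\mathbb{A}^{\mathrm{CFG}}}
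\newcommand{\TP}{T^{\mathrm{P}}}
\newcommand{\TCFG}{T^{\mathrm{CFG}}}

\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}
\title{A short proof of weak convergence for rank-based estimators of multivariate extreme-value copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The dependence function of an extreme-value copula is commonly estimated by the rank-based Pickands and Cap\'era\`a--Foug\`eres--Genest estimators. Gudendorf and Segers proved that, after standardization, both converge weakly to Gaussian processes, in any dimension. A short proof of their theorem is given. It rests on a pathwise inequality for the empirical copula process near the boundary of the unit cube, valid for every extreme-value copula. The only results taken from empirical process theory are Donsker's theorem and the Kiefer--Wolfowitz inequality for the ordinary empirical distribution function. Neither Stute's expansion nor limit theory in weighted metrics is needed, and the assumption on the second-order derivatives of the copula can be dropped.
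\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{s:intro}

The dependence between the components of a max-stable random vector is described by an extreme-value copula, or equivalently by a single function on the unit simplex. When the margins are unknown, this function is estimated from the ranks of the observations.

The subject of this paper is the limit theorem for the two standard estimators of this kind, Theorem~1 in \citet{GdS12}. We give a short proof, which yields the same conclusion under a weaker hypothesis.

Consider independent copies $\mv{X}_i = (X_{i,1}, \ldots, X_{i,p})$, $i \in \{1, \ldots, n\}$, of a random vector with continuous margins $F_1, \ldots, F_p$. The vectors $\mv{U}_i$ with components $U_{i,j} = F_j(X_{i,j})$ have a common distribution function $C$, the copula. Write $\simplexp = \{ \mv{w} \in [0,1]^p : w_1 + \cdots + w_p = 1 \}$. Throughout, $C$ is an \emph{extreme-value copula}: for $\mv{x} \in [0,\infty)^p$,
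\begin{equation}
\label{e:ell}
  C(e^{-x_1}, \ldots, e^{-x_p}) = e^{-\ell(\mv{x})},
  \qquad
  \ell(\mv{x}) = \int_{\simplexp} \max_j (w_j x_j) \, H(\diff \mv{w}),
\end{equation}
where the measure $H$ satisfies $\int w_j \, H(\diff \mv{w}) = 1$ for every $j$. The object to be estimated is the \emph{Pickands dependence function} $A$, the restriction of $\ell$ to $\simplexp$. It is continuous and takes values in $[1/p, 1]$.

Two further consequences of \eqref{e:ell} will be used. First, with the abbreviation $e^{-s\mv{w}} = (e^{-sw_1}, \ldots, e^{-sw_p})$,
\begin{equation}
\label{e:ray}
  C(e^{-s\mv{w}}) = e^{-s A(\mv{w})}, \qquad s > 0, \; \mv{w} \in \simplexp.
\end{equation}
Second, adding $t \ge 0$ to one coordinate of $\mv{x}$ increases $\ell(\mv{x})$ by at most $t$, so that $C(\mv{u})/u_j$ is nonincreasing in $u_j$. Hence, if $\mv{u}, \mv{v} \in [0,1]^p$ differ in the $j$th coordinate only and $u_j < v_j$, then
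\begin{equation}
\label{e:ltd}
  0 \le C(\mv{v}) - C(\mv{u}) \le \frac{C(\mv{v})}{v_j} \, (v_j - u_j).
\end{equation}

The estimators, defined in Section~\ref{s:estim}, go back to \citet{Pickands81} and to \citet{CFG97}, abbreviated CFG; see \citet{ZWP08} for the multivariate form of the latter. For the rank-based versions, weak convergence was obtained by \citet{GS09} when $p = 2$ and by \citet{GdS12} for general $p$. Both papers write the estimation error as an integral of the empirical copula process against an infinite measure, and the difficulty lies in the two ends of that integral. They resolve it by linearizing the process, with the almost sure error rate of \citet{Stute84}, \citet{T05} and \citet{Segers12}, and by proving a limit theorem for weighted multivariate empirical processes to handle the linear terms. The error rate requires second-order derivatives of $C$.

The simplest alternative known to us is that of \citet[Section~3.2]{BBV17}, who deduce the result from weak convergence of the empirical copula process in a weighted metric. Their deduction is brief and covers serially dependent data, which we do not consider. The work, however, is then in the weighted limit theorem. It assumes the same second-order condition, and its proof uses bounds on the oscillation modulus of the multivariate empirical process and on weighted empirical and quantile processes. Under a first-order condition alone, \citet[Theorem~3.2]{BDV11} treat a different, bivariate family of estimators, in which a weight function damps the ends of the integral.

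Our argument does not linearize near the boundary at all. In Section~\ref{s:empcop}, the empirical copula process is bounded there directly in terms of the ordinary empirical process, by counting observations and applying \eqref{e:ltd}. The bound is crude, but it is integrable, and so the theorem in Section~\ref{s:estim} follows by truncating the integral. The Appendix contains all proofs, including those of the two auxiliary results that are already known, Proposition~\ref{p:weak} and Lemma~\ref{l:repr}.

As for notation, $\ell^\infty(\mathcal{W})$ and $\cont(\mathcal{W})$ are the spaces of bounded and of continuous real functions on a compact set $\mathcal{W}$, with the supremum norm $\norm{\,\cdot\,}$. Weak convergence, written $\dto$, is meant in the sense of \citet{VW96}. Inequalities between vectors hold componentwise, $\min(\mv{u})$ is the smallest coordinate of $\mv{u}$, and $\ind(E)$ is the indicator of $E$.

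\section{Empirical copula processes near the boundary}
\label{s:empcop}

Let $\hat{U}_{i,j} = (n+1)^{-1} \sum_{l=1}^n \ind(X_{l,j} \le X_{i,j})$ be the rescaled ranks. For $\mv{u} \in [0,1]^p$, put
\begin{align*}
  C_n(\mv{u}) &= \frac{1}{n} \sum_{i=1}^n \ind(\mv{U}_i \le \mv{u}),
  & \alpha_n &= n^{1/2} (C_n - C), \\
  \hat{C}_n(\mv{u}) &= \frac{1}{n} \sum_{i=1}^n \ind(\hat{\mv{U}}_i \le \mv{u}),
  & \ecopn &= n^{1/2} (\hat{C}_n - C).
\end{align*}
An extra subscript $j$ indicates a margin: $C_{n,j}(u_j) = C_n(1, \ldots, 1, u_j, 1, \ldots, 1)$, and likewise for $\alpha_{n,j}$.

We take two classical facts for granted. Neither involves ranks or weights.
\begin{itemize}
\item[(F1)] \emph{Donsker's theorem} \citep[see][]{VW96}. In $\ell^\infty([0,1]^p)$ we have $\alpha_n \dto \alpha$, a centred Gaussian process with continuous paths and covariance $C(\mv{u} \wedge \mv{v}) - C(\mv{u}) C(\mv{v})$. In particular, $\norm{\alpha_n}$ is bounded in probability, and if $\eps_n = \oP(1)$, then the supremum of $|\alpha_n(\mv{u}) - \alpha_n(\mv{v})|$ over $\max_j |u_j - v_j| \le \eps_n$ is $\oP(1)$.
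\item[(F2)] \emph{The inequality of \citet{KW58}}, in integrated form; see also \citet{Kiefer61}. There is a constant $\kappa$, depending only on $p$, such that the empirical distribution function $G_N$ of $N \ge 1$ independent observations from any distribution function $G$ on $\RR^p$ satisfies $\E \norm{G_N - G} \le \kappa N^{-1/2}$.
\end{itemize}

The relevant part of the boundary of the cube consists of the lower faces and the upper corner. For $\delta \in (0,1]$ and $f \in \ell^\infty([0,1]^p)$, define
\begin{align*}
  D_\delta &= \{ \mv{u} \in [0,1]^p : \min(\mv{u}) \le \delta \text{ or } \min(\mv{u}) \ge 1 - \delta \}, \\
  M_\delta(f) &= \sup_{\mv{u} \in D_\delta} |f(\mv{u})|.
\end{align*}
Observe that $M_1(f) = \norm{f}$ and that
\begin{equation}
\label{e:margin}
  |\alpha_{n,j}(u_j)| \le M_\delta(\alpha_n) \qquad \text{if } \min(u_j, 1-u_j) \le \delta.
\end{equation}
The following lemma is obtained from (F2) by conditioning on the number of observations near the boundary, a familiar device for local empirical processes \citep[see, e.g.,][]{EM97}.

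\begin{lemma}
\label{l:local}
There is a constant $K_0$, depending only on $p$, such that $\E M_\delta(\alpha_n) \le K_0 \, \delta^{1/2}$ for all $n \ge 1$ and $\delta \in (0,1]$.
\end{lemma}

The new ingredient is the next inequality, which carries such a bound over from $\alpha_n$ to $\ecopn$. No smoothness of $C$ is assumed.

\begin{proposition}
\label{p:boundary}
Let $C$ be any extreme-value copula, let $n \ge 1$ and $\delta \in (0,1]$, and put $\tau = \delta^{1/2}$. With probability one,
\begin{equation}
\label{e:pathwise}
  M_\delta(\ecopn) \le (p+1) \, M_\tau(\alpha_n) + p \, \tau^{1/2} + p \, \tau \, (\norm{\alpha_n} + 1).
\end{equation}
Consequently, for a constant $K$ depending only on $p$,
\begin{equation}
\label{e:moment}
  \E M_\delta(\ecopn) \le K \, \delta^{1/4}.
\end{equation}
\end{proposition}

The idea is that using ranks amounts to moving each threshold $u_j$ to an empirical quantile, and that the cost of a move can be measured in two ways. If $u_j$ is within $\tau$ of $0$ or $1$, we count the observations crossed by the threshold; by \eqref{e:margin}, there are few. If $u_j$ lies between $\tau$ and $1-\tau$, then some other coordinate of $\mv{u} \in D_\delta$ is at most $\delta$, and by \eqref{e:ltd} the slope of $C$ in direction $j$ is at most $\delta/\tau = \tau$.

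Smoothness is needed only for the ordinary, unweighted convergence of $\ecopn$.

\begin{assump}
\label{a:C1}
For each $j$, the partial derivative $\dot{C}_j = \partial C / \partial u_j$ exists and is continuous on $\{ \mv{u} \in [0,1]^p : 0 < u_j < 1 \}$.
\end{assump}

Set $\dot{C}_j(\mv{u}) = 0$ if $u_j \in \{0,1\}$. As for every copula, $0 \le \dot{C}_j \le 1$. With $\alpha_j$ the $j$th margin of $\alpha$, define
\[
  \ecop(\mv{u}) = \alpha(\mv{u}) - \sum_{j=1}^p \dot{C}_j(\mv{u}) \, \alpha_j(u_j), \qquad \mv{u} \in [0,1]^p.
\]
Since $\alpha_j(0) = \alpha_j(1) = 0$, the convention for $\dot{C}_j$ is immaterial and $\ecop$ has continuous paths.

\begin{proposition}
\label{p:weak}
Under Assumption~\ref{a:C1}, $\ecopn \dto \ecop$ in $\ell^\infty([0,1]^p)$.
\end{proposition}

This is Proposition~3.1 in \citet{Segers12}. We include his argument, which takes only a few lines once the notation for Proposition~\ref{p:boundary} is in place.

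\section{Rank-based estimation of the dependence function}
\label{s:estim}

For $\mv{w} \in \simplexp$, let $\hat{\xi}_i(\mv{w}) = \min_j \{ (-\log \hat{U}_{i,j}) / w_j \}$, where division by zero gives $+\infty$. Each $\hat{\xi}_i$ is a continuous function from $\simplexp$ to $(0,\infty)$. The Pickands and CFG estimators are given by
\[
  \frac{1}{\APn(\mv{w})} = \frac{1}{n} \sum_{i=1}^n \hat{\xi}_i(\mv{w}),
  \qquad
  \log \ACFGn(\mv{w}) = - \frac{1}{n} \sum_{i=1}^n \log \hat{\xi}_i(\mv{w}) - \gamma,
\]
where $\gamma$ is Euler's constant. They are linked to $\ecopn$ through the integral transforms
\[
  \TP f(\mv{w}) = \int_0^\infty f(e^{-s\mv{w}}) \, \diff s,
  \qquad
  \TCFG f(\mv{w}) = \int_0^\infty f(e^{-s\mv{w}}) \, \frac{\diff s}{s}.
\]

\begin{lemma}
\label{l:repr}
On $\simplexp$, we have
\[
  n^{1/2} \bigl( 1/\APn - 1/A \bigr) = \TP \ecopn,
  \qquad
  n^{1/2} \bigl( \log \ACFGn - \log A \bigr) = - \TCFG \ecopn.
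\]
\end{lemma}

These identities are due to \citet[Lemma~3.1]{GS09} and \citet[Lemma~1]{GdS12}.

\begin{theorem}
\label{t:main}
Let $C$ be an extreme-value copula satisfying Assumption~\ref{a:C1}. Then, as $n \to \infty$,
\[
  n^{1/2} (\APn - A) \dto \aAP
  \qquad \text{and} \qquad
  n^{1/2} (\ACFGn - A) \dto \aACFG
\]
in $\cont(\simplexp)$, where
\begin{align*}
  \aAP(\mv{w}) &= - A^2(\mv{w}) \int_0^1 \ecop(u^{w_1}, \ldots, u^{w_p}) \, \frac{\diff u}{u}, \\
  \aACFG(\mv{w}) &= A(\mv{w}) \int_0^1 \ecop(u^{w_1}, \ldots, u^{w_p}) \, \frac{\diff u}{u \log u}.
\end{align*}
\end{theorem}

The proof is a dominated convergence argument: Proposition~\ref{p:weak} gives convergence of the integrands in Lemma~\ref{l:repr}, and Proposition~\ref{p:boundary} gives the domination.

Assumption~\ref{a:C1} is condition (C1) of \citet{GdS12}. Their Theorem~1 also assumes a condition (C2), on the existence, continuity and growth of the second-order derivatives of $C$, and is therefore contained in Theorem~\ref{t:main}. To our knowledge, (C2) had not been removed before. For $p = 2$, Assumption~\ref{a:C1} holds whenever $t \mapsto A(1-t,t)$ is continuously differentiable on $(0,1)$ \citep[Example~5.3]{Segers12}. An example in which (C2) fails is the dependence function equal to $5/8 + 2(t - 1/2)^2$ on $[1/4, 3/4]$ and to $\max(t, 1-t)$ elsewhere.

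The proof also gives a finite-sample bound that needs no smoothness. By \eqref{e:tail} below with $m = 1$, the expectations of $\norm{1/\APn - 1/A}$ and $\norm{\log \ACFGn - \log A}$ are at most $K' n^{-1/2}$ for every $n$ and every extreme-value copula, with $K'$ depending only on $p$.

\appendix
\section{Proofs}
\label{s:proofs}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Proof of Lemma~\ref{l:local}}

Let $S = [0,1]^p \setminus (\delta, 1-\delta]^p$, which is the whole cube if $\delta \ge 1/2$. Then $\pi = \Pr(\mv{U}_1 \in S)$ satisfies $0 < \pi \le 2p\delta$. The number $N$ of points $\mv{U}_i$ in $S$ is binomial with parameters $n$ and $\pi$. Given $N$, these points form an independent sample from the conditional distribution function $G$ of $\mv{U}_1$ given $\mv{U}_1 \in S$. Let $G_N$ be their empirical distribution function, with $G_0 = G$.

If $\min(\mv{u}) \le \delta$, the box $[\mv{0}, \mv{u}]$ lies in $S$, and so
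\[
  n^{1/2} \alpha_n(\mv{u}) = N \{ G_N(\mv{u}) - G(\mv{u}) \} + (N - n\pi) \, G(\mv{u}).
\]
If $\min(\mv{u}) \ge 1-\delta$, the box contains the complement of $S$, and the same identity holds with the last factor $G(\mv{u})$ replaced by $G(\mv{u}) - 1$. Therefore
\[
  n^{1/2} M_\delta(\alpha_n) \le N \norm{G_N - G} + |N - n\pi|.
\]
By (F2), the expectation of the right-hand side is at most $\kappa \E (N^{1/2}) + (n\pi)^{1/2} \le (\kappa + 1)(n\pi)^{1/2}$. Take $K_0 = (\kappa+1)(2p)^{1/2}$. \qed

\subsection{Proof of Proposition~\ref{p:boundary}}

\noindent\textit{1. Ranks and quantiles.}
Almost surely, for each $j$, the values $U_{1,j}, \ldots, U_{n,j}$ are distinct, lie in $(0,1)$, and have the same ranks as $X_{1,j}, \ldots, X_{n,j}$. We work on this event. Given $\mv{u} \in [0,1]^p$, put $\nu_j = \min\{ \lfloor (n+1) u_j \rfloor, n \}$ and let $q_j$ be the $\nu_j$th smallest of $U_{1,j}, \ldots, U_{n,j}$, with $q_j = 0$ if $\nu_j = 0$. Then $\hat{U}_{i,j} \le u_j$ if and only if $U_{i,j} \le q_j$. Hence
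\[
  \hat{C}_n(\mv{u}) = C_n(\mv{q}), \qquad C_{n,j}(q_j) = \nu_j / n.
\]
In terms of the rounding error $r_j = n^{1/2} (\nu_j/n - u_j)$, the second identity gives
\begin{align}
\label{e:count}
  n^{1/2} \{ C_{n,j}(q_j) - C_{n,j}(u_j) \} &= r_j - \alpha_{n,j}(u_j), \\
\label{e:shift}
  n^{1/2} (q_j - u_j) &= r_j - \alpha_{n,j}(q_j).
\end{align}
Both $u_j$ and $\nu_j/n$ lie in $[\nu_j/(n+1), (\nu_j+1)/(n+1)]$, so their distance is at most $1/(n+1)$. It is also at most $\min(u_j, 1-u_j)$, because $\nu_j = 0$ if $u_j < 1/(n+1)$ and $\nu_j = n$ if $1 - u_j < 1/(n+1)$. Thus
\begin{equation}
\label{e:round}
  r_j^2 \le \min(1/n, \, u_j, \, 1-u_j).
\end{equation}

\noindent\textit{2. Splitting the coordinates.}
Let $\mv{u} \in D_\delta$ and $J = \{ j : \tau < u_j < 1-\tau \}$. Define $\mv{v}$ by $v_j = q_j$ for $j \in J$ and $v_j = u_j$ for $j \notin J$. Then
\begin{equation}
\label{e:three}
  \ecopn(\mv{u}) = n^{1/2} \{ C_n(\mv{q}) - C_n(\mv{v}) \} + \alpha_n(\mv{v}) + n^{1/2} \{ C(\mv{v}) - C(\mv{u}) \}.
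\end{equation}

An observation counted in exactly one of $C_n(\mv{q})$ and $C_n(\mv{v})$ satisfies $\min(u_j, q_j) < U_{i,j} \le \max(u_j, q_j)$ for some $j \notin J$. By \eqref{e:count}, \eqref{e:round} and \eqref{e:margin}, the first term in \eqref{e:three} is therefore bounded in absolute value by
\[
  \sum_{j \notin J} |r_j - \alpha_{n,j}(u_j)| \le p \, \{ \tau^{1/2} + M_\tau(\alpha_n) \}.
\]

If $J$ is empty, then $\mv{v} = \mv{u} \in D_\tau$, as $\delta \le \tau$. The second term is then bounded by $M_\tau(\alpha_n)$ and the third one vanishes.

If $J$ is not empty, then $\min(\mv{u}) < 1 - \tau \le 1 - \delta$, so that $u_k \le \delta$ for some $k$. This $k$ is not in $J$. Hence $v_k = u_k \le \delta$, and again $|\alpha_n(\mv{v})| \le M_\tau(\alpha_n)$. To bound the third term, pass from $\mv{u}$ to $\mv{v}$ by changing the coordinates $j \in J$ one at a time. The $k$th coordinate never moves, so $C \le \delta$ at every point visited. Since $\max(u_j, q_j) > \tau$ for $j \in J$, we get from \eqref{e:ltd}, \eqref{e:shift} and \eqref{e:round} that
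\[
  n^{1/2} |C(\mv{v}) - C(\mv{u})|
  \le \frac{\delta}{\tau} \sum_{j \in J} n^{1/2} |q_j - u_j|
  \le p \, \tau \, (\norm{\alpha_n} + 1).
\]

Adding the three bounds proves \eqref{e:pathwise}. Lemma~\ref{l:local}, applied at $\tau$ and at $1$, then gives \eqref{e:moment} with $K = (2p+1) K_0 + 2p$. \qed

\subsection{Proof of Proposition~\ref{p:weak}}

Let $\mv{q}$ and $r_j$ be as above. By \eqref{e:shift}, \eqref{e:round} and (F1), $\eps_n = \sup_{\mv{u}} \max_j |q_j - u_j|$ is $\oP(1)$. Apply the mean value theorem to $C(\mv{q}) - C(\mv{u})$, one coordinate at a time. This yields points $\mv{z}_1, \ldots, \mv{z}_p$, each within $\eps_n$ of $\mv{u}$ in every coordinate, such that
\begin{align*}
  \ecopn(\mv{u})
  &= \alpha_n(\mv{q}) + \sum_{j=1}^p \dot{C}_j(\mv{z}_j) \, \{ r_j - \alpha_{n,j}(q_j) \} \\
  &= \alpha_n(\mv{u}) - \sum_{j=1}^p \dot{C}_j(\mv{z}_j) \, \alpha_{n,j}(u_j) + \oP(1)
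\end{align*}
uniformly in $\mv{u}$, the second line by (F1) and \eqref{e:round}.

Fix $\delta \in (0, 1/2)$ and replace $\mv{z}_j$ by $\mv{u}$ in the $j$th summand. Where $\min(u_j, 1-u_j) \le \delta$, the error is at most $M_\delta(\alpha_n)$, by \eqref{e:margin}. Elsewhere it is uniformly $\oP(1)$, because $\dot{C}_j$ is uniformly continuous on $\{ \mv{u} : \delta/2 \le u_j \le 1 - \delta/2 \}$. As $\delta$ is arbitrary, Lemma~\ref{l:local} shows that
\[
  \ecopn(\mv{u}) = \alpha_n(\mv{u}) - \sum_{j=1}^p \dot{C}_j(\mv{u}) \, \alpha_{n,j}(u_j) + \oP(1)
\]
uniformly in $\mv{u}$. The main term is the image of $\alpha_n$ under a bounded linear map, and the claim follows from (F1). \qed

\subsection{Proof of Lemma~\ref{l:repr}}

Let $\phi(s) = s$ or $\phi(s) = \log s$. For $x, y > 0$,
\[
  \phi(x) - \phi(y) = \int_0^\infty \{ \ind(x \ge s) - \ind(y \ge s) \} \, \phi'(s) \, \diff s.
\]
Take $x = \hat{\xi}_i(\mv{w})$, which is at least $s$ if and only if $\hat{\mv{U}}_i \le e^{-s\mv{w}}$. For $y$, take an exponential random variable $Y$ with rate $A(\mv{w})$, so that $\Pr(Y \ge s) = C(e^{-s\mv{w}})$ by \eqref{e:ray}. Average over $i$ and integrate over the law of $Y$. Since $\E |\phi(Y)| < \infty$, Fubini's theorem gives
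\[
  \frac{1}{n} \sum_{i=1}^n \phi \bigl( \hat{\xi}_i(\mv{w}) \bigr) - \E \phi(Y)
  = n^{-1/2} \int_0^\infty \ecopn(e^{-s\mv{w}}) \, \phi'(s) \, \diff s.
\]
Finally, $\E Y = 1/A(\mv{w})$ and $\E \log Y = -\gamma - \log A(\mv{w})$. \qed

\subsection{Proof of Theorem~\ref{t:main}}

Let $T = \TP$ and $h(s) = 1$, or $T = \TCFG$ and $h(s) = 1/s$. We first show that $T\ecopn \dto T\ecop$ in $\cont(\simplexp)$. For integer $m \ge 1$, put
\[
  T_m f(\mv{w}) = \int_{1/m}^m f(e^{-s\mv{w}}) \, h(s) \, \diff s.
\]
On bounded Borel functions, $T_m$ is a bounded linear map for the supremum norms. The function $T_m \ecopn$ is continuous because $A$ and the $\hat{\xi}_i$ are, and $T_m \ecop$ is continuous because $\ecop$ is. By Proposition~\ref{p:weak} and the continuous mapping theorem, $T_m \ecopn \dto T_m \ecop$ in $\cont(\simplexp)$ for every $m$.

For $\mv{w} \in \simplexp$ we have $1/p \le \max_j w_j \le 1$, and hence $1 - s \le \min(e^{-s\mv{w}}) \le e^{-s/p}$. It follows that, for all $\mv{w}$,
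\[
  e^{-s\mv{w}} \in D_{\delta(s)}, \qquad \text{where } \delta(s) = \min(s, e^{-s/p}).
\]
The functional $M_\delta$ is continuous and nonnegative, so by Proposition~\ref{p:weak} and the portmanteau theorem, the bound \eqref{e:moment} holds for $\ecop$ too. For $f = \ecopn$ as well as for $f = \ecop$, we obtain
\begin{align}
  \E \norm{Tf - T_m f}
  &\le \E \int_{(0,\infty) \setminus [1/m, m]} M_{\delta(s)}(f) \, h(s) \, \diff s \notag \\
\label{e:tail}
  &\le K \int_{(0,\infty) \setminus [1/m, m]} \min(s, e^{-s/p})^{1/4} \, h(s) \, \diff s.
\end{align}
For both choices of $h$, the last integrand is integrable on $(0,\infty)$. Therefore, almost surely, the integral $T\ecop$ converges absolutely and is the uniform limit of the continuous functions $T_m \ecop$. Moreover, $\sup_n \E \norm{T\ecopn - T_m \ecopn} \to 0$ as $m \to \infty$.

In summary, $T_m \ecopn \dto T_m \ecop$ for each $m$, $T_m \ecop \dto T\ecop$ as $m \to \infty$, and $\lim_m \limsup_n \Pr( \norm{T\ecopn - T_m\ecopn} \ge \eps ) = 0$ for each $\eps > 0$. These three statements imply $T\ecopn \dto T\ecop$ \citep[Theorem~3.2]{Bill99}.

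In particular, $\norm{T\ecopn}$ is bounded in probability. Since $1/p \le A \le 1$, Lemma~\ref{l:repr} gives, uniformly on $\simplexp$,
\begin{align*}
  n^{1/2} (\APn - A)
  &= \frac{- A^2 \, \TP \ecopn}{1 + n^{-1/2} A \, \TP \ecopn}
  = - A^2 \, \TP \ecopn + \oP(1), \\
  n^{1/2} (\ACFGn - A)
  &= n^{1/2} A \, \bigl\{ \exp( - n^{-1/2} \, \TCFG \ecopn ) - 1 \bigr\}
  = - A \, \TCFG \ecopn + \oP(1).
\end{align*}
The weak limits are $-A^2 \, \TP \ecop$ and $-A \, \TCFG \ecop$. The substitution $u = e^{-s}$ turns them into $\aAP$ and $\aACFG$. \qed

\end{document}
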